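# Learning a hidden hypergraph with an unknown number of edges

Claude

*Autonomous unpublished manuscript*

**Abstract** In the complex model of group testing, a hidden subfamily of a known antichain of $N$ sets has to be identified by edge-detecting queries. We study how much a deterministic adaptive algorithm loses by not knowing the number $m$ of hidden edges. Let $L(m)$ be the least worst-case cost on inputs with at most $m$ edges, among algorithms that are correct on all inputs. If the sets have size at most a fixed $r\ge 3$, we give one algorithm that uses $(4\cos^2(\pi/r)+\epsilon)L(m)+O_{r,\epsilon}((m+1)\log^3N)$ queries for every $m$. We prove that the constant $4\cos^2(\pi/r)$ is best possible for every $r\geq 3$, whatever fixed power of $\log N$ is allowed in the additive term. With no bound on the set sizes and no additive term, the optimal ratio is exactly $4$.

**Keywords** Combinatorial search · Hypergraph learning · Competitive group testing · Complex model

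## 1 Introduction

In the *complex model* we are given a *host* $H$, which is a family of $N\ge2$ nonempty subsets of $[n]:=\{1,\dots,n\}$ called *complexes*. We assume that no complex contains another and that every vertex lies in a complex. The *rank* of $H$ is the largest size of a complex. A subfamily $G\subseteq H$ is hidden, and its members are called *edges*. An *edge-detecting query* on $S\subseteq[n]$ is positive if $S$ contains an edge and negative otherwise. Classical group testing is the case of rank one. Learning a hidden graph, which arose in DNA physical mapping [9], is the case in which $H$ consists of all pairs. Larger complexes model reactions that need several components [13].

Throughout, an *algorithm* is deterministic and adaptive, may depend on $H$, and must identify every $G\subseteq H$. Only queries are counted. Let $l_A(G)$ be the number of queries that $A$ makes on $G$, and put
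$$l_A(m)=\max_{|G|\le m}l_A(G),\qquad L(m)=\min_A l_A(m).$$
Thus $L(m)$ is the cost of the best algorithm tuned to $m$ edges. We ask how closely a single algorithm can follow $L(m)$ for all $m$ at once.

For a hidden graph with an unknown number $m$ of edges, Angluin and Chen [3] obtained an $O((m+1)\log n)$ bound ($\log:=\log_2$). Chang, Fu and Shih [5] obtained $m\log n+10m+3n$, together with a lower bound that takes the ignorance of $m$ into account. Arbitrary host graphs were treated by Johann [11] for known $m$ and by Hwang [10] for unknown $m$. For hosts of rank $r$, Chen and Hwang [6] used $m\log N+O_r(m^r)$ queries. When complexes have different sizes, counting no longer determines the order of $L(m)$: small edges can force $\Omega((2m/r)^{r/2})$ queries [3]. A bound in terms of $m$, $N$ and $r$ alone can therefore be far from the optimum for a given host.

Comparison with the optimum itself is the subject of *competitive group testing*, introduced by Du and Hwang [8]. In the classical model, against an algorithm that is promised the number of positive items, the ratio $1.431$ is achieved by Wu et al. [14], and Scheidweiler and Triesch [12] proved the lower bound $1.31$. Chang, Fu and Shih [5] drew attention to the lack of such results for the complex model.

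In this paper we show that the answer is governed by
$$c_r:=4\cos^2(\pi/r).$$
For each $r\ge3$, no ratio below $c_r$ can be guaranteed on all hosts of rank at most $r$, even with an additive term of $m+1$ times a fixed power of $\log N$ (see Sect. 2). Conversely, every ratio above $c_r$ is achieved on all these hosts with the additive term $O((m+1)\log^3N)$ (see Sect. 3). Up to that term, ignorance of $m$ is asymptotically free in rank three, and its worst-case price is a factor $2$ in rank four and $3$ in rank six. For unrestricted rank, with no additive term, the optimal ratio is $4$.

The number $4$ is familiar from online bidding [7], and recurrences like the one defining $c_r$ occur in searching a bounded line [4]. Our main work is to show that rank $r$ allows exactly $r-2$ bids. An adversary can defeat one expensive guess of $m$ with edges of each size $3,\dots,r-1$. An algorithm can ensure that each defeated guess still settles all complexes of one more size.

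## 2 Lower bound

The lower bound is the following.

**Theorem 2.1** *Let $r\ge3$, $0<c<c_r$ and $a>0$. There is a host of rank at most $r$ such that for every algorithm $A$ some hidden $G$ satisfies*
$$l_A(G)>c\,L(m)+a(m+1)\log^aN,\qquad\text{where } m=|G|.$$

We first record some identities that are also used in Sect. 3. With $\varphi=\pi/r$, put
$$\sigma_k=\frac{2\cos\varphi\,\sin((k-2)\varphi)}{\sin((k-1)\varphi)}\quad(2\le k\le r),\qquad \rho_k=1+\frac{\sin (k\varphi)}{\sin((k-2)\varphi)}\quad(3\le k\le r).$$
The formula $2\cos\varphi\sin (h\varphi)=\sin((h+1)\varphi)+\sin((h-1)\varphi)$ gives
$$\sigma_2=0,\qquad \sigma_{k-1}+\rho_k=\sigma_k\rho_k=c_r,\qquad \rho_k\ge\rho_r=1.\tag{1}$$

We may assume that $a$ is an integer. Choose $0<\epsilon<1/4$ with $c(1+\epsilon)/(1-3\epsilon)<c_r$, and an integer $J$ with $(1+\epsilon)^J>4^r$. Let $z$ be a large fourth power and set
$$q=z^{3/4},\qquad\lambda=\lceil\log z\rceil^{a+2},\qquad z_j=\lceil(1+\epsilon)^jz\rceil .$$
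In this section asymptotic notation refers to $z\to\infty$, with $r,a,\epsilon,J$ fixed.

The host will admit $J$ testing *schemes*. Scheme $j$ costs about $qz_j$ queries and tolerates many more edges than scheme $j-1$, but running one scheme is of little help with another. The construction needs several lemmas. The first reduces the number of vertices of a graph without changing its cliques.

**Lemma 2.2** *Let $\Lambda$ be a graph with $p$ vertices and maximum degree at most $\Delta$, where $1\le\Delta\le p^{1/3}$. There is a homomorphism from $\Lambda$ onto a graph with $O((\Delta p)^{3/4})$ vertices that induces a bijection between the cliques of size at least two of the two graphs.*

*Proof* Put $D=(\Delta p)^{1/4}\ge\Delta$. While there are two vertices of degree at most $D$ at distance at least four, identify them. This creates no loop, multiple edge or new triangle, so it induces the required bijection. All degrees stay at most $2D$. At the end, the vertices of degree at most $D$ are pairwise within distance three, so there are $O(D^3)$ of them. There are at most $\Delta p/D=D^3$ other vertices. □

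We call this operation *folding*. Next we define the building block. As in [3], its small complexes, once they are edges, prevent larger ones from being tested together.

A *trap* of *level* $k$ and *grade* $j$, where $3\le k\le r$ and $1\le j\le J$, is a hypergraph on a disjoint union $C\cup P\cup Q$. The *stem* $C$ has $k-2$ vertices, and $P\cup Q$ is the *body*. We define traps by downward induction on the grade. Let $g_j$ be the maximum of $\lambda$ and the numbers of complexes in traps of grade at least $j$.

If $k=r$ or $j=J$, the trap is *terminal*. In this case $|P|=2$, $Q=\emptyset$, and the only complex is $C\cup P$, which we call its *own complex*.

Otherwise, let $p$ be the largest body size of a trap of grade greater than $j$. Fold a disjoint union of $M$ cliques of size $p$. Let $Q$ be the resulting vertex set, and call the images of the $M$ cliques *lines*. Since $|Q|=O((p^2M)^{3/4})$, we can choose $M\ge p^2$, polynomially bounded in $p$ and $g_{j+1}$, such that
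$$M\ge J^2\lambda^3g_{j+1}|Q|.$$
Two lines share at most one vertex, and a set of pairwise collinear vertices lies on a line. Let $P$ consist of $|Q|$ vertices marked $h$, for each $h=j+1,\dots,J$. The trap has two kinds of complexes.

- Its *own complexes* are the sets $C\cup\{u,v\}$, where $u,v$ are distinct vertices of $P$ or non-collinear vertices of $Q$.
- For every $u\in P$ and every line $\ell$ it has a *child*. This is a trap of level $k+1$ with stem $C\cup\{u\}$, body inside $\ell$, and grade equal to the mark of $u$. The complexes of the children are also complexes of the trap.

There are $\kappa_j:=M|Q|$ children of each grade greater than $j$, and
$$\text{the number of own complexes is at most }J^2|Q|^2\le\frac{\kappa_j}{\lambda^3g_{j+1}}.\tag{2}$$
By induction, every trap has $\lambda^{O(1)}$ vertices and complexes. Every complex has size at most $r$ and contains the stem and at least two body vertices.

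The *$j$-pieces* of a trap are defined recursively. If its grade is at least $j$, its only $j$-piece is its whole vertex set. Otherwise its $j$-pieces are the two *halves* $C\cup P$ and $C\cup Q$, together with the $j$-pieces of its children. Pieces for different $j$ count as different objects.

**Lemma 2.3** *(i) The complexes of a trap form an antichain, and for every $j$ each of them lies in exactly one $j$-piece.*

*(ii) A set containing no own complex of a trap contains complexes of at most one of its children.*

*Proof* A complex of the child $(u,\ell)$ contains $u$ and two vertices of $\ell$. Hence each complex of the trap lies in exactly one of the sets $C\cup P$, $C\cup Q$ and $C\cup\{u\}\cup\ell$. Part (i) follows by induction.

In (ii), we may assume that the set contains $C$. It then has at most one vertex in $P$, and its vertices in $Q$ lie on one line. This leaves at most one possible child. □

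We now make two random choices. The first supplies the stems of the traps of level three.

**Lemma 2.4** *There are a set $X$ of at most $\lambda q$ elements and $J$ partitions of $X$, each into $q$ possibly empty blocks of size at most $2\lambda$, with the following properties.*

*(i) Two blocks share at most one element. If every two elements of a set lie in a common block, then the set lies in one block.*

*(ii) If $U_j$ is a set of at least $\epsilon q$ blocks of the $j$th partition, for each $j$, then at least $\epsilon^J\lambda q/3$ elements have all their blocks in $U_1\cup\dots\cup U_J$.*

*Proof* Let each of $\lambda q$ elements choose its $J$ blocks independently and uniformly. By the Chernoff bound, all blocks have size at most $2\lambda$ with probability $1-o(1)$. For fixed $U_1,\dots,U_J$, the count in (ii) is below $\epsilon^J\lambda q/2$ with probability $e^{-\Omega(\lambda q)}$, and there are at most $2^{Jq}$ choices of these sets.

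The expected number of cycles of length four or six in the element–block incidence graph is $\lambda^{O(1)}$. Thus, in some outcome with the preceding properties, deleting $o(q)$ elements destroys all such cycles. Then (i) and (ii) hold. □

Call the elements of $X$ *cores*, and say that the blocks of the $j$th partition belong to scheme $j$. Colour the blocks greedily with $O(\lambda^2)$ colours, using a separate palette for each scheme, so that two blocks meeting a common block get different colours. The *type* of a core is the tuple $t=(t_1,\dots,t_J)$ of the colours of its blocks. There are $\lambda^{O(1)}$ types.

Give each colour of scheme $j$ its own $z_j$ *bins*. For each type and each grade, take $\lambda z$ traps of level three, called *roots*. All roots have disjoint bodies and the same formal stem $\{*\}$. Each $j$-piece of a root of type $t$ will be placed in a bin of colour $t_j$. The vertices of a bin are the vertices of its pieces other than $*$.

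A *reserve* of type $t$ and index $0$ is the set of all roots of type $t$. For $1\le i<J$, a reserve of type $t$ and index $i$ is the set of all children of $\lceil\lambda z/\kappa_i\rceil$ non-terminal traps of grade $i$ and of a common level, occurring in roots of type $t$.

Suppose that a set $Z_h$ of bins is given for each $h>i$. A trap in a reserve of index $i$ is *fresh* if, for each $h>i$, every $h$-piece of its root that contains one of the trap's own complexes is placed in a bin of $Z_h$.

**Lemma 2.5** *The pieces can be placed, and $o(z)$ roots deleted, so that the following hold.*

*(i) Each bin holds $\lambda^{O(1)}$ pieces, at most one from each root. If every two vertices of a set lie in a common bin, then the set lies in one bin.*

*(ii) Consider any reserve of type $t$ and index $i$, and any sets $Z_h$ $(h>i)$ of at least $\epsilon z_h/2$ bins of colour $t_h$. For each $j>i$, the reserve has more than $\sqrt\lambda\,z$ fresh traps of grade $j$.*

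*Proof* Place the pieces independently and uniformly. With probability $1-o(1)$, every bin receives $\lambda^{O(1)}$ pieces.

Fix the data in (ii). Before any deletion, the reserve has at least $\lambda z$ traps of grade $j$. The relevant $h$-pieces of such a trap are the whole trap when $i<h\le j$, and its halves when $h>j$. Hence these traps are fresh independently, each with probability at least $(\epsilon/2)^{2J}$. The probability that fewer than $2\sqrt\lambda\,z$ are fresh is $e^{-\Omega(\lambda z)}$. A reserve of positive index is specified by at most $z$ of the $z\lambda^{O(1)}$ traps. So there are only $e^{O(z\log z)}$ choices of the data, and a union bound applies.

Join a root to a bin once for each of its pieces in that bin. For $s=1,2,3$, the expected number of cycles of length $2s$ in this multigraph is at most $(z\lambda^{O(1)})^sz^{-s}=\lambda^{O(1)}$. We may therefore destroy all these cycles by deleting $o(z)$ roots, which preserves (ii).

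Now a bin holds at most one piece of each root. Let the vertices of a set $S$ be pairwise in a common bin. If $S$ lies in one root, it lies in the unique $1$-piece of that root, and so in one bin. Otherwise, any two roots met by $S$ share exactly one bin, which contains all vertices of $S$ in those two roots. Since there is no cycle of length four or six, these bins coincide. □

We can now define the host. Let $\Lambda$ be the graph on the bodies of the roots in which two vertices are adjacent if they share a bin. It has $z\lambda^{O(1)}$ vertices and degrees $\lambda^{O(1)}$. Fold it by a map $f$ onto a graph $\Lambda'$ with at most $z^{3/4+o(1)}$ vertices. The host $H$ lies on $X\cup V(\Lambda')$, with unused vertices discarded, and consists of the following complexes.

- The *guards* are the pairs of cores lying in no common block and the non-adjacent pairs of $\Lambda'$. Their number is $B\le z^{3/2+o(1)}$.
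- For each core $x$ and each complex $e$ of a root of the same type as $x$, there is the *copy of $e$ at $x$*, namely $\{x\}\cup f(e\setminus\{*\})$.

By Lemma 2.2, if $S$ is a clique of $\Lambda$, then $f(S)\supseteq f(e\setminus\{*\})$ holds exactly when $S\supseteq e\setminus\{*\}$. We therefore suppress $f$ from now on. No copy contains a guard, so $H$ is an antichain by Lemma 2.3(i). Its rank is at most $r$, and $N=z^{O(1)}$. By Lemmas 2.4(i) and 2.5(i), a set that contains a complex but no guard lies in the union of one block and one bin.

**Lemma 2.6** *For $1\le j\le J$ and every $m$, we have $L(m)\le qz_j+B+O(mg_j)$.*

*Proof* Query each guard. Then query the union of each block of scheme $j$ with each bin of the same colour. Every copy lies in exactly one of these $qz_j$ sets, so at most $m$ of them are positive.

In a positive set, treat each of the at most $2\lambda$ cores separately. The pieces in the bin have no vertex other than $*$ in common, so binary splitting finds the positive ones with one query plus $O(\log N)$ queries per positive piece. If such a piece is a whole trap, query its at most $g_j$ complexes one by one. If it is a half, include its stem in every query and apply the graph algorithm of [3], which takes $O(\log N)$ queries per edge. The total for the positive sets is $O(m(\lambda+\log N+g_j))=O(mg_j)$. □

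*Proof of Theorem 2.1* Suppose that, on the host $H$, an algorithm $A$ satisfies
$$l_A(G)\le cL(|G|)+a(|G|+1)\log^aN\quad\text{for all }G.\tag{3}$$

The adversary keeps a hypergraph $G$, initially the set of guards, and answers according to it. It only adds complexes that lie in no earlier negative query. Thus the history is always an initial part of the run of $A$ on the current $G$. It also keeps a level $k$, initially $3$, and an index $i<J$, initially $0$. Schemes $1,\dots,i$ are *closed* and the others are *open*. All edges of $G$ will have size less than $k$, and we shall maintain
$$|G|\le B+\frac{2(k-3)qz}{\lambda g_{i+1}}.\tag{4}$$
Since $qz=z^{7/4}$, Lemma 2.6 and (3) then give
$$l_A(G)\le(c+o(1))\,qz_{i+1}.\tag{5}$$
In particular, the history always has length $O(qz)$.

To each negative query containing a complex, assign one block and one bin whose union contains it. All other queries are ignored below. The scheme of the query is that of its bin. The query *uses* its bin *at* a core $x$ if $x$ lies in its block and the colour of the bin occurs in the type of $x$. This is the case whenever the query contains a copy at $x$. Call the query *aligned* if its block and bin have the same colour. By the choice of the colouring and Lemma 2.4(i), a query that is not aligned uses its bin at no more than one core.

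A *bid on $j$* occurs when the number of aligned queries of an open scheme $j$ reaches $\lfloor(1-3\epsilon)qz_j\rfloor$. The adversary will then stop or close that scheme.

Let $U_j$ be the set of blocks of scheme $j$ that were assigned to at most $(1-2\epsilon)z_j$ aligned queries while the scheme was open. Since $(1-\epsilon)(1-2\epsilon)>1-3\epsilon$, we always have $|U_j|\ge\epsilon q$. Call a core $x$ *good* if

- all its blocks lie in $U_1\cup\dots\cup U_J$;
- at most $\epsilon z$ non-aligned queries have used a bin at $x$;
- at most $\sqrt\lambda\,z$ queries in all have used a bin at $x$.

The second condition excludes $O(q)$ cores and the third $O(\sqrt\lambda\,q)$. By Lemma 2.4(ii), a good core always exists. A core that is good now was good at all earlier times. We maintain one more invariant.

$(*)$ *Each good core $x$ has a reserve $\mathcal R_x$ of its type and of index $i$, whose traps have level $k$. Each negative query of a closed scheme contains copies at $x$ of complexes from at most one trap of $\mathcal R_x$.*

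Initially the roots satisfy $(*)$, since no scheme is closed.

*A further bid must occur.* Let $x$ be a good core of type $t$. For $h>i$, let $Z_h$ be the set of bins of colour $t_h$ not yet used at $x$. Then $|Z_h|\ge2\epsilon z_h-\epsilon z\ge\epsilon z_h$. By Lemma 2.5(ii) and $(*)$, for each $j>i$ the reserve $\mathcal R_x$ has a fresh trap of grade $j$ none of whose copies at $x$ lies in a negative query of a closed scheme. Call such a trap *intact*.

The copies at $x$ of the own complexes of an intact trap lie in no negative query at all. They have size $k$, so they are not in $G$. Adding one of them to $G$ is consistent with the history, and hence $A$ cannot stop before the next bid.

*The reply to a bid.* Suppose that a bid on $j$ occurs, with $k<r$ and $j<J$. For every good core $x$, choose $\lceil\lambda z/\kappa_j\rceil$ intact traps of grade $j$ that occupy distinct bins in each of the schemes $i+1,\dots,j$. They can be chosen one at a time, removing the occupied bins from the sets $Z_h$. Only $o(z)$ bins are removed, so Lemma 2.5(ii) continues to apply.

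Add to $G$ the copies at $x$ of all own complexes of the chosen traps. Let the new $\mathcal R_x$ consist of their children. Replace $i$ by $j$ and $k$ by $k+1$.

By (2), the number of added edges is at most
$$\lambda q\cdot\frac{2\lambda z}{\kappa_j}\cdot\frac{\kappa_j}{\lambda^3g_{j+1}}=\frac{2qz}{\lambda g_{j+1}}.$$
As $g_1\ge g_2\ge\cdots$, inequality (4) is preserved.

We check $(*)$ at a good core $x$. A past negative query of a scheme at most $j$ contains no copy at $x$ from a chosen trap. For previously closed schemes this holds because the trap is intact. For newly closed schemes it holds because the whole trap is a single piece in an unused bin. A future negative query of a scheme at most $j$ contains copies at $x$ from at most one chosen trap. This follows from the previous instance of $(*)$, whose proof covers future queries, or from the choice of distinct bins. By Lemma 2.3(ii), these copies come from at most one child. Thus $(*)$ is preserved.

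*Counting the queries.* Let $j_k$ be the scheme of the bid at level $k$, and put $j_2=0$. Write $b_k=(1+\epsilon)^{j_k}$ and $S_k=b_3+\dots+b_k$, with $S_2=0$. The bids are on distinct schemes. So by the bid at level $k$, the algorithm has made at least $(1-3\epsilon-o(1))qzS_k$ queries. At that moment $i=j_{k-1}$, and (5) yields, for large $z$,
$$S_k<c_rb_{k-1}.\tag{6}$$
In particular $b_k<4^r$, so $j_k<J$. The process therefore reaches the bid at level $r$, where the adversary stops.

We claim that $S_k\ge\sigma_kb_k$. This is clear for $k=2$. If it holds for $k-1$, then (6) gives $S_{k-1}\ge\sigma_{k-1}S_k/c_r$. By (1),
$$b_k=S_k-S_{k-1}\le\rho_kS_k/c_r=S_k/\sigma_k,$$
which proves the claim. Finally $b_r\ge b_{r-1}$, so
$$S_r\ge(\sigma_{r-1}+1)b_{r-1}=c_rb_{r-1},$$
contradicting (6). □

## 3 Competitive learning of a hypergraph

Let $H$ be any host of rank at most $r$, let $G$ have $m$ edges, and put $\mu=\log(N+1)$. Implicit constants now depend only on $r$ and the accuracy parameters. We begin with the routines used by the algorithm. The first is due to Angluin and Chen [2].

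**Lemma 3.1** *If the hidden hypergraph has rank at most $r$ and a set $S$ is positive, then an edge inside $S$ can be found with $O(r\log n)$ edge-detecting queries.*

Let $K$ denote the set of edges found so far. A set is *free* if it contains no member of $K$. A complex is *undecided* if it is not in $K$ and lies in no negative query made so far. To *probe* a free set, we query it and, if it is positive, find an edge in it and add that edge to $K$. Since $n\le rN$, all positive probes together cost $O(m\mu)$ queries. It remains to count negative probes.

Let $S$ be a set containing no edge of size less than $k$. The routine SWEEP$(S,k)$ starts with the set $U$ of undecided complexes of size $k$ inside $S$. While $U\ne\emptyset$, it *submits* a free subset $R\subseteq S$ containing as many members of $U$ as possible. If the submission returns an edge, that edge is removed from $U$ if present. Otherwise all members of $U$ inside $R$ are removed. Unless stated otherwise, a submission is a probe. The next proof adapts the sampling argument of [2].

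**Lemma 3.2** *SWEEP$(S,k)$ makes at most $1+O(h\mu)$ submissions that return no edge, where $h$ is the number of members of $K$ inside $S$ when it ends.*

*Proof* If $S$ is free, a submission that returns no edge empties $U$. Otherwise, let $F\neq\emptyset$ be the current set of members of $K$ inside $S$. It suffices to find a free subset of $S$ containing at least $|U|/(4^{r+1}|F|)$ members of $U$.

For a set $Y$ with $|Y|<k$, let $d(Y)$ be the number of members of $F$ containing it. If $d(Y)>0$, put
$$p_Y=\big(2^{k+1}d(Y)\big)^{-1/(k-|Y|)}.$$
Choose $Y$ with probability proportional to $d(Y)$, which is at least $d(Y)/(2^r|F|)$. Form $R$ by adding to $Y$ each other vertex of $S$ independently with probability $p_Y$.

Fix $T\in U$. Among the sets $Y\subsetneq T$ with $d(Y)>0$, take one with least $p_Y$. The probability that this $Y$ is chosen and that $T\subseteq R$ is at least $1/(2^{r+k+1}|F|)$. Every member of $F$ has size at least $k$ and meets $T$ in a proper subset $Z$. So, given this event, the expected number of members of $F$ inside $R$ is at most
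$$\sum_{Z\subsetneq T,\ d(Z)>0}d(Z)\,p_Z^{\,k-|Z|}\le\frac12.$$
Hence $R$ is free and contains $T$ with probability at least $1/(4^{r+1}|F|)$. Averaging over $T$ finishes the proof. □

Assume from now on that all complexes of size less than $k$ are decided. A *$k$-plan* is a list of free sets such that each undecided complex of size $k$ lies in one of them. Its *load* is the largest number of its sets that contain one undecided complex, of any size. If a $k$-plan has $v$ sets and load $\Delta$, then Lemma 3.2 shows that sweeping its sets, now or at any later time, decides all complexes of size $k$ with at most
$$v+O(m\Delta\mu)\tag{7}$$
negative probes.

The key step is to reduce the load of a plan at a small fraction of the cost of sweeping it. The potential below is of the kind used to derandomize online covering algorithms, as in [1].

**Lemma 3.3** *A $k$-plan with $v$ sets and load at most $\Delta$, where $\Delta\ge4\mu$, can be replaced by a $k$-plan with at most $v+O(h\Delta\mu)$ sets and load at most $\Delta/2$, using at most*
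$$\mu+4\mu v/\Delta+O(h\mu^2)$$
*negative probes. Here $h$ is the number of edges found in the process.*

*Proof* Put the sets of the plan in a queue, and sweep the queued sets one after another. Submissions are now handled differently: some sets are *accepted* without a query.

Let $\eta=2\mu/\Delta\le1/2$. Give each undecided complex $e$ the weight $(1+\eta)^{d(e)}$, where $d(e)$ is the number of sets accepted so far that contain it. Let $w(R)$ be the total weight of the undecided complexes inside $R$. Keep a threshold $\Psi$, initially $1$. When $R$ is submitted, proceed as follows.

- If $w(R)\le\Psi$, accept $R$, return no edge, and multiply $\Psi$ by $1-\eta$.
- Otherwise probe $R$. If it is negative, double $\Psi$. If an edge is found, *recall* each accepted set that contains this edge and has not been recalled before, and put it in the queue.

Each undecided complex of size $k$ always lies in a queued set, in the current $U$, or in an accepted set that has not been recalled. So when all sweeps have ended, the accepted sets that have not been recalled form a $k$-plan.

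The quantity $w([n])+\Psi$ never increases. Acceptance changes it by $\eta w(R)-\eta\Psi\le0$, a negative probe changes it by $\Psi-w(R)<0$, and a positive probe only removes weight. It is therefore at most $N+1$. Consequently, while $e$ is undecided,
$$d(e)\le\mu/\log(1+\eta)\le\mu/\eta=\Delta/2.$$
This proves the load bound.

A member of $K$ is never put in a newly accepted set. So each of the $h$ new edges lies in at most $\Delta$ original sets and at most $\Delta/2$ accepted sets, and no previously known edge lies in any of them. In particular, at most $h\Delta/2$ sets are recalled, and the process ends. Summing Lemma 3.2 over all swept sets, the number $\alpha$ of accepted sets is at most $v+O(h\Delta\mu)$.

Finally, if there are $\beta$ negative probes, then $2^\beta(1-\eta)^\alpha=\Psi\le N+1$. Since $1-\eta\ge2^{-2\eta}$, we get $\beta\le\mu+2\eta\alpha$, as required. □

Fix $0<\delta<1$. The routine PREPARE$(k)$ starts from a smallest $k$-plan, with $v\le N$ sets, and puts $\Delta=v$. While $\Delta\ge16\mu/\delta$, it applies Lemma 3.3 and halves $\Delta$. It *fails*, and stops, if one application increases the number of sets by more than $\delta v/\mu$. Otherwise it *succeeds* and returns the last plan.

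**Lemma 3.4** *Suppose that a call of PREPARE$(k)$ finds $h$ edges.*

*(i) If it fails, then $h\ge1$ and it makes $O(h\mu^3)$ negative probes.*

*(ii) If it succeeds, then it makes at most $\delta v+O((h+1)\mu^2)$ negative probes, and returns a $k$-plan with at most $(1+\delta)v$ sets and load $O(\mu)$.*

*Proof* There are at most $\mu$ applications of Lemma 3.3, and each starts with at most $(1+\delta)v\le2v$ sets. If there is no application, (ii) is immediate. If the last application has parameter $\Delta$, then summing a geometric series bounds the number of negative probes by
$$\mu^2+16\mu v/\Delta+O(h\mu^2).$$
Since $\Delta\ge16\mu/\delta$, this gives (ii). In case of failure, $\delta v/\mu=O(h\Delta\mu)$. Hence $h\ge1$ and $v/\Delta=O(h\mu^2)$, which gives (i). □

Our algorithm LEARN-COMPLEXES (see Algorithm 1) has one stage for each size $k=3,\dots,r$. In each stage it simulates an optimal algorithm for a guessed number of edges, while keeping a $k$-plan of small load. If the guess turns out to be too small, the unspent part of the budget pays for sweeping that plan. The algorithm has a parameter $0<\gamma<1$, and PREPARE is called with $\delta=\gamma^2$.

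---

**Algorithm 1** LEARN-COMPLEXES

**Step 1** Run SWEEP$([n],1)$. Then run SWEEP$(S,2)$, where $S$ is $[n]$ without the vertices that form edges of size one. Let $k=3$.

**Step 2** Call PREPARE$(k)$ until it succeeds, and let $\mathcal P$ be the returned plan. Put $y_k=L(|K|)$ and $b_k=\rho_ky_k$. Let $m_k\le N$ be the largest integer with $L(m_k)\le b_k$. Choose an algorithm $A_k$ with $l_{A_k}(m_k)=L(m_k)$.

**Step 3** Simulate $A_k$ from its start. Answer a query by a probe if its set is free, and answer "positive" otherwise.

- After every $\lceil\gamma b_k\rceil$ negative answers, pause, call PREPARE$(k)$ until it succeeds, and replace $\mathcal P$ by the new plan.
- Before each simulated query and each call in this step, go to Step 4 if $|K|>m_k$.
- If $A_k$ halts, **return** its output.

**Step 4** Run SWEEP$(S,k)$ for each $S\in\mathcal P$. If $k=r$, **return** $K$. Otherwise let $k\leftarrow k+1$ and go to Step 2.

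---

**Theorem 3.5** *Let $r\ge3$ and $\epsilon>0$. For every host of rank at most $r$ there is an algorithm $A$ such that, for all $m$,*
$$l_A(m)\le(c_r+\epsilon)L(m)+O_{r,\epsilon}\big((m+1)\log^3N\big).$$

*Proof* Assume $\epsilon<1$ and take $\gamma=\epsilon/16$. The simulated algorithms receive true answers, and Step 4 decides all complexes of size $k$. Thus the output is correct. Step 1 makes $O((m+1)\mu)$ negative probes. By Lemma 3.4(i), all failed calls of PREPARE together make $O(m\mu^3)$.

Consider a moment in Step 3 at which $|K|\le m_k$ and $A_k$ has received $u$ negative answers. We claim that
$$\text{there is a }k\text{-plan with at most }b_k-u\text{ sets}.\tag{8}$$
Every positive simulated query contains a member of $K$, so the simulated history is an initial part of the run of $A_k$ on the hypergraph $K$. That run has at most $L(m_k)\le b_k$ queries. Each complex $e\notin K$ lies in one of its negative queries, since otherwise $A_k$ would not distinguish $K$ from $K\cup\{e\}$. The negative queries still to come in that run are free and cover all undecided complexes. This proves (8).

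The same argument, applied to an algorithm attaining $L(|K|)$, shows that the successful call in Step 2 starts from a plan with at most $y_k\le b_k$ sets.

We now count the remaining negative probes of stage $k$. The simulation makes at most $b_k$ of them, so there are at most $1+1/\gamma$ successful calls of PREPARE. By (8) and Lemma 3.4(ii), these calls cost at most
$$(\gamma+\gamma^2)b_k+O((m+1)\mu^2).$$

Suppose that Step 4 is reached, and that $\mathcal P$ was produced after $u$ negative answers to $A_k$. Then the simulation made at most $u+\gamma b_k+1$ negative probes. By (7), (8) and Lemma 3.4(ii), Step 4 makes at most $(1+\gamma^2)(b_k-u)+O(m\mu^2)$. Hence, whether or not Step 4 is reached, stage $k$ makes at most
$$(1+4\gamma)b_k+O((m+1)\mu^2)$$
negative probes outside failed calls.

If stage $k>3$ is reached, then $|K|>m_{k-1}$, and so $y_k>b_{k-1}$. Put $S_k=b_3+\dots+b_k$. By (1), $S_3=c_ry_3=\sigma_3b_3$, and inductively
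$$S_k\le\sigma_{k-1}b_{k-1}+b_k\le(\sigma_{k-1}+\rho_k)y_k=c_ry_k=\sigma_kb_k.$$
Since $|K|\le m$, we have $y_k\le L(m)$ at every stage. The total number of queries is therefore at most
$$(1+4\gamma)c_rL(m)+O((m+1)\mu^3),$$
and $4\gamma c_r\le\epsilon$. □

When the rank is unrestricted, Theorem 2.1 shows that the standard doubling strategy of online bidding [7] cannot be improved.

**Theorem 3.6** *Every host has an algorithm $A$ with $l_A(m)\le4L(m)$ for all $m$. For every $c<4$ and every constant $a$, there is a host on which no algorithm satisfies $l_A(m)\le cL(m)+a$ for all $m$.*

*Proof* For $i=0,1,2,\dots$, take the largest $m'\le N$ with $L(m')\le2^i$, if there is one. Run an algorithm attaining $L(m')$ for at most $2^i$ queries, and stop if it halts. On an input with at most $m$ edges, this process ends no later than the first $i$ with $2^i\ge L(m)$. It makes fewer than $2^{i+1}\le4L(m)$ queries.

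The second statement follows from Theorem 2.1, because $c_r\to4$. □

## 4 Conclusion

We have determined the worst-case factor that a deterministic algorithm loses in the complex model by not knowing the number of edges. For each fixed rank $r\ge3$ it is $4\cos^2(\pi/r)$, when a polylogarithmic number of extra queries per edge is allowed. For unrestricted rank it is $4$. The results are collected in the following table.

| Rank | Lower bound on the ratio | Ratio achieved | Additive term |
|---|---|---|---|
| $3$ | $1$ | $1+\epsilon$ | $O((m+1)\log^3N)$ |
| $4$ | $2$ | $2+\epsilon$ | $O((m+1)\log^3N)$ |
| $5$ | $(3+\sqrt5)/2$ | $(3+\sqrt5)/2+\epsilon$ | $O((m+1)\log^3N)$ |
| fixed $r\ge3$ | $4\cos^2(\pi/r)$ | $4\cos^2(\pi/r)+\epsilon$ | $O((m+1)\log^3N)$ |
| unrestricted | $4$ | $4$ | none |

The additive term is negligible only when $L(m)$ is much larger than $(m+1)\log^3N$. If it is replaced by a constant, our results place the optimal ratio for rank $r$ between $4\cos^2(\pi/r)$ and $4$, but do not determine it. We make no claim about running time or about randomized algorithms.

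## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM J. Comput. **39**, 361–370 (2009)
2. Angluin, D., Chen, J.: Learning a hidden hypergraph. J. Mach. Learn. Res. **7**, 2215–2236 (2006)
3. Angluin, D., Chen, J.: Learning a hidden graph using $O(\log n)$ queries per edge. J. Comput. Syst. Sci. **74**, 546–556 (2008)
4. Bose, P., De Carufel, J.-L., Durocher, S.: Searching on a line: a complete characterization of the optimal solution. Theor. Comput. Sci. **569**, 24–42 (2015)
5. Chang, H., Fu, H.-L., Shih, C.-H.: Learning a hidden graph. Optim. Lett. **8**, 2341–2348 (2014)
6. Chen, T., Hwang, F.K.: A competitive algorithm in searching for many edges in a hypergraph. Discrete Appl. Math. **155**, 566–571 (2007)
7. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50**, 455–478 (2008)
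8. Du, D.Z., Hwang, F.K.: Competitive group testing. Discrete Appl. Math. **45**, 221–232 (1993)
9. Grebinski, V., Kucherov, G.: Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping. Discrete Appl. Math. **88**, 147–165 (1998)
10. Hwang, F.K.: A competitive algorithm to find all defective edges in a graph. Discrete Appl. Math. **148**, 273–277 (2005)
11. Johann, P.: A group testing problem for graphs with several defective edges. Discrete Appl. Math. **117**, 99–108 (2002)
12. Scheidweiler, R., Triesch, E.: Upper and lower bounds for competitive group testing. arXiv:2012.02630 (2020)
13. Torney, D.C.: Sets pooling designs. Ann. Comb. **3**, 95–101 (1999)
14. Wu, J., Cheng, Y., Yang, Z., Chu, F., He, J.: A 1.431-competitive algorithm for combinatorial group testing. arXiv:2310.09320 (2023)
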